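# A sharp linear programming bound for stress-constrained truss topology and material selection with self-weight

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the choice of areas and materials in a linearly elastic truss of least cost, under stress constraints and a single load condition that includes the weight of the bars, lumped at the nodes. Suppose that carrying the weight of any bar, or the reversed weight, costs at most a fraction $\varepsilon<1$ of the cost of that bar. We show that one linear program then determines the optimal cost within the factor $(1+\varepsilon)/(1-\varepsilon)$. The upper bound is met by a fully stressed, statically determinate design, which needs at most two materials if all bars share one catalogue. For plane trusses of one material whose stress limits are part of the input, every smaller factor is NP-hard, and finding a design that meets the upper bound is PPAD-hard. Computing the optimal cost remains NP-hard when the limits in tension and compression are equal.

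**Key words** topology optimization, linear programming, material selection, self-weight, computational complexity

## 1 Introduction

Truss topology optimization with stress constraints is nonconvex, but under one fixed load it reduces to a linear program. This is due to Dorn *et al.* (1964) for equal stress limits in tension and compression. Unequal limits were treated by Hemp (1973) and Achtziger (1996). Stolpe and Svanberg (2004) added a choice of material in every bar, and found that two materials suffice when all bars share one catalogue. Their argument is that a basic solution is statically determinate, and hence elastically compatible.

The weight of a structure is not a fixed load. It has long been included in plastic design (Rozvany 1977; Fairclough *et al.* 2018), and for compliance it was treated by Bendsøe *et al.* (1994) and Kanno and Yamada (2017). The plastic truss problem with self-weight is still a linear program. Its basic solutions, however, need not be statically determinate, so the argument above breaks down. We know of no earlier worst-case bound or hardness result for the elastic stress-constrained problem with self-weight. The hardness result of Yates *et al.* (1982) concerns discrete areas.

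Here we determine how much of the linear programming theorem survives. The answer depends on a number $\varepsilon$ that compares the cost of carrying a bar with the cost of the bar. For $0<\varepsilon<1$, the linear program *without* self-weight gives the optimal cost within the factor $(1+\varepsilon)/(1-\varepsilon)$, whatever the Young's moduli. Unless P = NP, no polynomial-time method has a better worst-case factor. This includes the linear program *with* self-weight.

The problem is stated in Sect. 2, and the bounds are proved in Sect. 3 by a fixed-point argument. Section 4 prepares the hardness proofs. In Sect. 5 the factor is shown to be sharp. In Sect. 6 we show that finding a design within the upper bound is as hard as finding a Nash equilibrium. These two sections use a material with very unequal stress limits. Section 7 treats equal limits and ends with a three-bar example. The lemmas are proved in the Appendix. All hard instances are plane, and may have roller supports, crossing bars and external forces in any direction.

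We write $f^+=\max\{f,0\}$ and $f^-=\max\{-f,0\}$. The absolute value of a vector or matrix is taken entrywise.

## 2 Problem formulation

The ground structure has $d$ degrees of freedom and $n$ bars. Bar $j$ has length $l_j$ and elongation $r_j^Tu$ under the displacement $u\in\mathbb R^d$. The matrix $R=(r_1\ \cdots\ r_n)$ has rank $d$.

If material $k$ is used in bar $j$, it has Young's modulus $E_{jk}>0$, cost $c_{jk}>0$ per unit area, and stress limits $\sigma_{jk}^{\min}<0<\sigma_{jk}^{\max}$. Half of the weight of a bar acts at each end node. The resulting load per unit area is denoted by $\omega_{jk}\in\mathbb R^d$. With areas $x_{jk}$, forces $f_{jk}$ and external load $p$, the problem is

$$
\begin{aligned}
&\underset{x,f,u}{\text{minimize}}\quad \sum_{j,k}c_{jk}x_{jk}\\
&\text{subject to}\quad \sum_{j,k}f_{jk}r_j=p+\sum_{j,k}x_{jk}\omega_{jk},\\
&f_{jk}=x_{jk}(E_{jk}/l_j)\,r_j^Tu,\qquad \forall\,(j,k),\\
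&x_{jk}\sigma_{jk}^{\min}\le f_{jk}\le x_{jk}\sigma_{jk}^{\max},\qquad \forall\,(j,k),\\
&x\ge0,\ \text{with at most one } x_{jk}>0 \text{ for each } j.
\end{aligned}
\tag{1}
$$

Let $V^*$ be the infimum in (1). A bar is *present* if it has positive area. A design is *statically determinate* if the vectors $r_j$ of its present bars are linearly independent. Dropping the compatibility equations and the restriction to one material per bar gives the plastic linear program. Its value is denoted by $V^P$.

Put $c_j^+=\min_k c_{jk}/\sigma_{jk}^{\max}$ and $c_j^-=\min_k c_{jk}/|\sigma_{jk}^{\min}|$. For $q\in\mathbb R^d$, let

$$
V(q)=\min\Big\{\sum_j(c_j^+g_j+c_j^-h_j)\ :\ R(g-h)=q,\ \ g,h\ge0\Big\}.
\tag{2}
$$

This is the linear program of Stolpe and Svanberg (2004) for weightless bars and load $q$. The function $V$ is finite, subadditive and positively homogeneous.

An instance of (1) is called *$\varepsilon$-light* if

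$$
V(\omega_{jk})\le\varepsilon c_{jk}\quad\text{and}\quad V(-\omega_{jk})\le\varepsilon c_{jk},\qquad\forall\,(j,k).
\tag{3}
$$

The least such $\varepsilon$ can be computed by linear programming. For a given shape and material, it is proportional to the size of the structure times the ratio of specific weight to strength.

An *estimate within the factor $\alpha$* is a number between $V^*$ and $\alpha V^*$. In the complexity statements, node coordinates, loads and material constants are rational.

## 3 Bounds by linear programming

One may try to find a design by solving (2), adding the weight of the solution to the load, and solving again. This iteration need not be a contraction. It has a fixed point, however, because basic solutions can be chosen continuously. The next lemma is a form of the basis decomposition theorem of Walkup and Wets (1969).

**Lemma 1.** *There is a continuous map $q\mapsto(g(q),h(q))$ on $\mathbb R^d$ whose value at every $q$ is an optimal basic solution to (2).*

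**Proposition 1.** *Every $\varepsilon$-light instance with $\varepsilon<1$ satisfies*

$$
\frac{V(p)}{1+\varepsilon}\le V^P\le V^*\le\frac{V(p)}{1-\varepsilon}.
\tag{4}
$$

*There is a feasible design of cost at most $V(p)/(1-\varepsilon)$ that is statically determinate and has every present bar at a stress limit. If $c_{jk}=l_jq_k$ and the stress limits depend only on $k$, this design can be made of at most two materials.*

*Proof.* Write $c(x)=\sum c_{jk}x_{jk}$ and $\omega(x)=\sum x_{jk}\omega_{jk}$. By (3), $V(\pm\omega(x))\le\varepsilon c(x)$ for all $x\ge0$.

Let $(x,f)$ be feasible in the plastic problem. Then $g_j=\sum_kf_{jk}^+$ and $h_j=\sum_kf_{jk}^-$ are feasible in (2) for the load $p+\omega(x)$, with cost at most $c(x)$. Hence

$$
V(p)\le V(p+\omega(x))+V(-\omega(x))\le(1+\varepsilon)c(x).
$$

This proves the first inequality in (4). The second holds because the plastic problem is a relaxation.

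For each bar, fix a material attaining $c_j^+$ and a material attaining $c_j^-$. Let $X(q)$ give the first material the area $g_j(q)/\sigma_{jk}^{\max}$ and the second the area $h_j(q)/|\sigma_{jk}^{\min}|$. These areas are added if the two materials coincide. Then $X$ is continuous and $c(X(q))=V(q)$. Since

$$
c\big(X(p+\omega(x))\big)\le V(p)+\varepsilon c(x),
$$

the map $x\mapsto X(p+\omega(x))$ sends the compact convex set $\{x\ge0: c(x)\le V(p)/(1-\varepsilon)\}$ into itself. By Brouwer's theorem it has a fixed point $\hat x$.

The corresponding basic solution balances $p+\omega(\hat x)$. Its positive variables belong to linearly independent columns of $(R\ {-R})$. So each present bar has one material and is at one of its stress limits, and the vectors $r_j$ of these bars are independent. There is therefore a displacement that gives each present bar the elongation required by Hooke's law. Thus $\hat x$ is feasible in (1).

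Under the last assumption, the same two materials attain $c_j^+$ and $c_j^-$ for all $j$. ∎

In particular, $V(p)/(1-\varepsilon)$ is an estimate within the factor $(1+\varepsilon)/(1-\varepsilon)$. Restricting a common catalogue to the two materials selected by Stolpe and Svanberg (2004) loses at most the same factor.

## 4 Realization of linear schemes

The hard instances are easier to describe without geometry. A *scheme* consists of a number $M\ge1$, a vector of variables $z$, a linear form $p$, and finitely many *members* $(a_j,w_j)$. Here $a_j$ and $w_j$ are linear forms in $z$, and the $a_j$ span all forms. All data are rational.

Member $j$ stands for a bar of unit length with strain $a_j(z)$. Its weight does the work $w_j(z)$ per unit area. Its stress limits are $-M$ and $1$, so a force $f$ requires the area $\varphi(f)=f^++f^-/M$. Put

$$
V_S(q)=\min\Big\{\sum_j\varphi(f_j):\ \sum_jf_ja_j=q\Big\}.
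$$

The scheme is *$\varepsilon_0$-light* if $V_S(\pm w_j)\le\varepsilon_0$ for all $j$.

Every scheme can be imitated by a plane truss. The construction uses a small linkage that computes linear functions. Such linkages go back to Kempe (1876), and related ones appear in the synthesis of elastic networks (Guevara Vasquez *et al.* 2011).

**Lemma 2.** *Fix an integer $\Lambda\ge1$. Given an $\varepsilon_0$-light scheme with $\varepsilon_0>0$, and rationals $C\ge1$ and $0<\delta<1$, one can construct in polynomial time a plane instance of (1) with the following properties. It has one material, with stress limits $-M$ and $1$, and with unit Young's modulus, specific weight and cost per volume. It contains one bar of unit length for each member.*

*(a) The instance is $(\varepsilon_0+\delta)$-light, and its value $V(p)$ is at most $V_S(p)+\delta$.*

*(b) Consider a feasible design of volume $W\le C$, with areas $x_j$ and forces $f_j$ in the unit bars. There are a vector $z$, numbers $y_j$, and a form $\rho$ with coefficients in $[-\delta,\delta]$ such that*

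$$
\sum_jf_ja_j=p+\sum_j(x_j+y_j)w_j+\rho,
\tag{5}
$$

$$
\sum_jx_j+\Lambda Y\le W,\qquad\text{where } Y=\sum_j|y_j|,
\tag{6}
$$

$$
|f_j/x_j-a_j(z)|\le\delta\qquad\text{if }x_j>0.
\tag{7}
$$

*(c) Let $(a_j)_{j\in B}$ be a basis, and write $w_j=\sum_{i\in B}G_{ij}a_i$ for $j\in B$. Assume that $|G|$ has spectral radius less than one. Suppose that $\bar f$ is supported on $B$, and that $\bar x_j=\varphi(\bar f_j)$ satisfies $\sum\bar f_ja_j=p+\sum\bar x_jw_j$ and $\sum\bar x_j\le C$. Then $V^*\le\sum\bar x_j+\delta$.*

The numbers $y_j$ account for bars of the linkage that are used as ballast. Below, $O(\delta)$ denotes a quantity bounded by $\delta$ times a constant that depends only on the scheme and on $C$. These constants are at most exponential in the input size, and $\delta$ is always chosen last. So polynomially many digits suffice to make all such terms negligible.

The next lemma uses one cheap compression bar to force a large displacement. This will prevent certain members from being present together.

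**Lemma 3.** *Let $0<\tau\le1$ and $K,C,C'\ge1$, and choose*

$$
M\ge64KCC'/\tau^2,\qquad\gamma=M\tau/(4KC').
\tag{8}
$$

*Suppose that a variable $z_0$ occurs in no $w_j$ and has coefficient $-M\tau$ in $p$. Suppose also that member $0$ is $(z_0,0)$, and that $z_0$ has coefficient $\mu_j\gamma$ in every other $a_j$, where $0\le\mu_j\le K$. Consider forces with $\sum_{\mu_j>0}|f_j|\le C'$.*

*Then member $0$ can balance the $z_0$-component of the equilibrium equation with an area of at most $2\tau$. If the forces come from a design as in Lemma 2(b), then $|\gamma z_0|\ge4M$.*

## 5 On the sharpness of the factor

We use the label cover problem. An instance is a bipartite graph with $N$ edges and no isolated vertices. Each left vertex $i$ is to receive a label $\alpha\in\{1,\dots,K\}$, and each right vertex $v$ a label $\beta$ from another finite set. Each edge $e$ carries a map $\pi_e$, and is satisfied if the labels at its ends obey $\pi_e(\alpha)=\beta$. For every fixed $\tau>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most $\tau N$ can (Arora *et al.* 1998; Raz 1998).

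**Proposition 2.** *Fix a rational $\varepsilon\in(0,1)$ and a number $\alpha_0<(1+\varepsilon)/(1-\varepsilon)$. It is NP-hard to estimate $V^*$ within the factor $\alpha_0$ for $\varepsilon$-light plane trusses of one material, with the stress limits as part of the input.*

*Proof.* Fix a small rational $\tau\in(0,\varepsilon)$. Put $\theta=\varepsilon-\tau$, $\Lambda=\lceil2/(1-\varepsilon)\rceil$, $C=4N/(1-\varepsilon)$ and $C'=2C$. Choose $M$ and $\gamma$ by (8).

The variables are $z_0$, $z_*$, one $z_i$ for each left vertex, and $s_{e\beta},t_{e\beta}$ for each edge and right label. The $s_{e\beta}$ are restricted to the subspace on which

$$
s_v=\sum_{e\ni v}s_{e\beta}\quad\text{is independent of }\beta,\ \text{for every right vertex } v.
\tag{9}
$$

Dependent variables are eliminated. The members are as follows.

| Member | $a_j$ | $w_j$ |
|---|---|---|
| $0$ | $z_0$ | $0$ |
| option $(i,\alpha)$ | $z_i+\alpha\gamma z_0$ | $\dfrac{\theta}{\deg i}\sum_{e\ni i}s_{e,\pi_e(\alpha)}$ |
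| two compensators for each $(e,\beta)$ | $t_{e\beta}\pm s_{e\beta}/2$ | $\theta z_*$ |
| carrier | $z_*$ | $\theta z_*$ |

The load is

$$
p=\sum_i(\deg i)\,z_i-\theta\sum_vs_v-M\tau z_0 .
$$

Opposite unit forces in a pair of compensators give $V_S(\pm s_{e\beta})\le1+1/M$. Also $V_S(\pm z_*)\le1$. So the scheme is $\theta(1+1/M)$-light, and the truss of Lemma 2 is $\varepsilon$-light for $\delta\le\tau/2$.

First assume that some labelling satisfies all edges. For each $i$, give the option with the chosen label the force and area $\deg i$. By (9), the weights of these options sum to $\theta\sum_vs_v$ and cancel that part of the load. The compensators and the carrier are then unloaded, and member $0$ needs an area of at most $2\tau$.

Complete member $0$, the chosen options and the carrier to a basis by adding compensators. The weights of the options act only on compensators. The weights of the compensators and of the carrier act only on the carrier. So $|G|$ is triangular, with diagonal entries $0$ and $\theta$. Lemma 2(c) gives

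$$
V^*\le N+3\tau.
\tag{10}
$$

Next assume that at most $\tau N$ edges can be satisfied, and consider a feasible design of volume $W\le C$. Let $X_O$, $X_R$ and $X_*$ be the total areas of the options, the compensators and the carrier.

By (5), the forces in the options of $i$ sum to $\deg i+O(\delta)>0$. Hence $X_O\ge N-O(\delta)$. Moreover, the absolute values of all option forces sum to at most $2X_O\le C'$, so Lemma 3 gives $|\gamma z_0|\ge4M$. The stresses in two present bars differ by at most $M+1$. By (7), each $i$ therefore has exactly one present option. Call its label $\alpha_i$.

For an edge $e$ at the left vertex $i$, put $\beta_e=\pi_e(\alpha_i)$. Let $n_{v\beta}$ be the number of edges at $v$ with $\beta_e=\beta$, and let $n_v=\max_\beta n_{v\beta}$. Giving each $v$ a maximizing label shows that $\sum_vn_v\le\tau N$.

We evaluate (5) at the following virtual displacement. Put $z_0=z_*=z_i=0$ and, for $e\ni v$,

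$$
s_{e\beta}=\begin{cases}1,&\beta=\beta_e,\\[1mm]-1+\dfrac{2(n_v-n_{v\beta})}{\deg v-n_{v\beta}},&\beta\ne\beta_e,\end{cases}
\qquad t_{e\beta}=\tfrac12|s_{e\beta}|.
$$

Then $|s_{e\beta}|\le1$, and (9) holds with $s_v=2n_v-\deg v$. Every compensator has $0\le a_j\le1$, and every other member has $a_j=0$. So the left side of (5) is at most $X_R$. Every option has $|w_j|\le\theta$, every present option has $w_j=\theta$, and all other members have $w_j=0$. Thus

$$
\begin{aligned}
X_R&\ge-\theta\Big(2\sum_vn_v-N\Big)+\theta X_O-\theta Y-O(\delta)\\
&\ge2\theta(1-\tau)N-\theta Y-O(\delta).
\end{aligned}
$$

The $z_*$-component of (5) gives $X_*\ge\theta(X_*+X_R)-\theta Y-O(\delta)$. Therefore

$$
(1-\theta)(X_*+X_R)\ge2\theta(1-\tau)N-2\theta Y-O(\delta).
$$

Since $\Lambda\ge2\theta/(1-\theta)$, it follows from (6) that, for small $\delta$,

$$
W\ge N\Big(1+\frac{2\theta(1-\tau)}{1-\theta}\Big)-\tau.
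\tag{11}
$$

The right side is less than $C$, so (11) holds for every feasible design.

As $\tau\to0$, the ratio of the bounds (11) and (10) tends to $(1+\varepsilon)/(1-\varepsilon)$, uniformly in $N\ge1$. For a sufficiently small fixed $\tau$, an estimate within $\alpha_0$ thus distinguishes the two cases. ∎

Letting $\varepsilon$ approach one shows that, for $1$-light trusses, every constant factor is NP-hard, even among feasible instances.

## 6 On the construction of a design

The design in Proposition 1 was obtained from Brouwer's theorem. We now show that finding any design as cheap as that bound is hard for the class PPAD of Papadimitriou (1994), for which the computation of Brouwer fixed points is complete.

Finding a Nash equilibrium of a bimatrix game is PPAD-hard (Chen *et al.* 2009). It reduces to finding a symmetric equilibrium of a symmetric game (Papadimitriou 2007). Write such a game in terms of an $N\times N$ cost matrix $Q$ with entries in $[1,2]$. Every solution to

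$$
t\ge0,\qquad Qt\ge\mathbf 1,\qquad t^T(Qt-\mathbf 1)=0
\tag{12}
$$

is a positive multiple of a symmetric equilibrium. After rescaling the variables $t_i$, we may assume that $Q_{ii}=1$ and $0<Q_{il}\le2$.

**Proposition 3.** *Fix a rational $\varepsilon\in(0,1)$, and consider $\varepsilon$-light plane trusses of one material, with the stress limits as part of the input. It is PPAD-hard to find the set of present bars of a feasible design of cost at most $V(p)/(1-\varepsilon)$.*

*Proof.* Given $Q$, put

$$
T=3N+1,\quad\kappa=\frac{\varepsilon}{4N},\quad C=\frac{2NT}{1-\varepsilon},\quad C'=3N^2,\quad K=1,\quad\Lambda=\Big\lceil\frac2{1-\varepsilon}\Big\rceil .
$$

Let $0<\nu\le1/(6N)$ be a rational to be fixed below. Put $\tau=\min\{\varepsilon/4,\ N\nu/(2C+6)\}$ and $\theta=\varepsilon-\tau$, and choose $M$ and $\gamma$ by (8).

The variables are $z_0$, $z_*$, and $z_i,s_i$ for $i=1,\dots,N$. The members are as follows.

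| Member | $a_j$ | $w_j$ |
|---|---|---|
| $0$ | $z_0$ | $0$ |
| $(i,1)$ | $z_i+s_i+\gamma z_0$ | $\theta z_*-\sum_{l\ne i}Q_{li}s_l$ |
| $(i,2)$ | $s_i/\kappa$ | $\theta z_*$ |
| $(i,3)$ | $z_i/(1-\nu)$ | $\theta z_*$ |
| carrier | $z_*$ | $\theta z_*$ |

The load is $p=\sum_i(Tz_i+s_i)-M\tau z_0$.

We have $V_S(s_i)\le\kappa$ and $V_S(-s_i)\le\kappa/M$. Hence

$$
V_S(w_{i1})\le\theta+\frac{\varepsilon}{2M},\qquad V_S(-w_{i1})\le\frac\theta M+\frac\varepsilon2\le\theta .
$$

So the truss is $\varepsilon$-light for $\delta\le\tau/2$. The forces $f_{i1}=1$, $f_{i2}=0$ and $f_{i3}=(1-\nu)(T-1)$, with Lemmas 2(a) and 3, give

$$
V(p)\le N(1-\nu)T+N\nu+3\tau .
$$

Consider a feasible design of volume $W\le V(p)/(1-\varepsilon)$. Then $W\le C$, and

$$
(1-\theta)W\le V(p)+\tau C\le N(1-\nu)T+\tfrac32N\nu.
\tag{13}
$$

Let $X$ be the total area of the members $(i,1)$, $(i,2)$ and $(i,3)$, and let $X_*$ be the area of the carrier. The $z_*$-component of (5) gives $(1-\theta)(X+X_*)\ge X-\theta Y-O(\delta)$. With (6), this yields

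$$
(1-\theta)W\ge X+Y-O(\delta).
\tag{14}
$$

Write $t_i=f_{i1}$. The $z_i$-component of (5) is

$$
f_{i3}=(1-\nu)(T-t_i)+O(\delta).
\tag{15}
$$

Combining (13)–(15) with $x_{i3}\ge f_{i3}$, we obtain, for small $\delta$,

$$
\sum_i\Big[(x_{i1}-t_i^+)+\nu t_i^++(1-\nu)t_i^-+x_{i2}\Big]+Y\le\Delta,\qquad \Delta=3N\nu .
$$

All terms on the left are nonnegative. Consequently,

$$
-2\Delta\le t_i\le3N,\qquad|x_{i1}-t_i|\le3\Delta,\qquad f_{i2}\le\Delta,\qquad Y\le\Delta .
$$

By (15), member $(i,3)$ is present. Also $\sum|t_i|\le C'$, so Lemma 3 gives $|\gamma z_0|\ge4M$. Now

$$
a_{i1}-\kappa a_{i2}-(1-\nu)a_{i3}=\gamma z_0 .
$$

If all three members were present, (7) would bound the left side by $3(M+\delta)<4M$ in absolute value. Hence $(i,1)$ or $(i,2)$ is absent. Let $I$ be the set of those $i$ for which $(i,2)$ is absent. Then $t_i=0$ for $i\notin I$.

The $s_i$-component of (5) is

$$
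t_i+f_{i2}/\kappa=1-\sum_{l\ne i}Q_{il}(x_{l1}+y_{l1})+O(\delta).
$$

It follows that $|(Qt)_i-1+f_{i2}/\kappa|\le9N\Delta$ for small $\delta$. So $t$ violates each constraint of the linear system

$$
t\ge0,\qquad Qt\ge\mathbf 1,\qquad(Qt)_i=1\ \ (i\in I),\qquad t_i=0\ \ (i\notin I)
\tag{16}
$$

by at most $\Delta(1/\kappa+9N)$.

The least possible maximum violation in (16) is the value of a linear program. By Cramer's rule, it is either zero or at least $2^{-P}$, where $P$ is a polynomial in the size of $Q$ and does not depend on $I$. Choose $\nu$ so that $\Delta(1/\kappa+9N)<2^{-P}$. Then (16) is feasible. A solution can be found from $I$ by linear programming, and it solves (12). ∎

Proposition 3 concerns the exact bound. We leave open whether a design of slightly larger cost can always be found in polynomial time.

## 7 On equal stress limits

In the setting of Dorn *et al.* (1964), with one material and equal limits, an arbitrarily small fixed $\varepsilon$ is already enough to make the problem hard.

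**Proposition 4.** *There is an absolute constant $c_0>0$ with the following property. For every fixed rational $\varepsilon\in(0,1)$, it is NP-hard to estimate $V^*$ within the factor $1+c_0\varepsilon$ for $\varepsilon$-light plane trusses of one material with $\sigma^{\max}=-\sigma^{\min}$.*

*Proof.* Take a cubic graph with $N$ vertices, and let $b$ be the least number of edges left uncut by a bipartition. Maximum cut is APX-hard on cubic graphs (Alimonti and Kann 2000), and the maximum is at least $3N/4$. So, for some absolute $c_1>0$, it is NP-hard to determine $b$ with an error of at most $c_1N$.

Put $M=\Lambda=1$, $\kappa=\varepsilon/7$ and $C=2N$. For each vertex $i$, take the two members

$$
\Big(z_i,\ 3\kappa z_*+\kappa\sum_{e\ni i}s_e\Big)\qquad\text{and}\qquad\Big(\frac{z_i}{1+3\kappa},\ 0\Big),
$$

with areas $x_i$ and $x_i'$. Add a member $(s_e,0)$ for each edge, and the member $(z_*,0)$. The load is $p=\sum_iz_i-\kappa\sum_es_e$. The scheme is $6\kappa$-light, so the truss is $\varepsilon$-light for $\delta\le\kappa$.

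A bipartition selects one of the two members at each vertex. Together with the edge members and $(z_*,0)$, these form a basis with $|G|$ nilpotent. Each vertex then accounts for the area $1+3\kappa$, and each uncut edge for the area $\kappa$. By Lemma 2(c),

$$
V^*\le(1+3\kappa)N+\kappa b+\delta<C .
$$

Conversely, consider a feasible design of volume $W\le C$. Put $t_i=1$ if $x_i>0$, and $t_i=0$ otherwise. If $t_i=0$, equilibrium gives $x_i'\ge1+3\kappa-O(\delta)$. If $t_i=1$, then $z_i\le1+\delta$ by (7). The second member, if present, then has stress at most $1/(1+3\kappa)+O(\delta)$. Equilibrium now gives $x_i'\ge(1+3\kappa)^2(1-x_i)^+-O(\delta)$. In both cases,

$$
(1+3\kappa)x_i+x_i'\ge1+3\kappa+3\kappa|x_i-t_i|-O(\delta).
\tag{17}
$$

By (5), the member $(z_*,0)$ has area at least $3\kappa\sum x_i-3\kappa Y-O(\delta)$. The edge members have total area at least

$$
\kappa\sum_{e=\{i,l\}}|x_i+x_l-1|-3\kappa Y-O(\delta)\ \ge\ \kappa b-3\kappa\sum_i|x_i-t_i|-3\kappa Y-O(\delta).
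$$

Adding these bounds, and using (6), (17) and $6\kappa<1$, gives $W\ge(1+3\kappa)N+\kappa b-O(\delta)$.

Thus $V^*=(1+3\kappa)N+\kappa b+O(\delta)$. An estimate within $1+c_0\varepsilon$ determines $b$ with an error of at most $14c_0N+O(\delta)/\kappa$. We may take $c_0=c_1/15$. ∎

With Proposition 1, this shows that for equal limits the best polynomial-time factor is $1+\Theta(\varepsilon)$ as $\varepsilon\to0$, unless P = NP. We have not determined the constant.

The plastic program can be inexact with only three bars. Take one material with stress limits $\pm1$, and with unit specific weight and cost per volume. Node $A=(0,0)$ can move only horizontally, and node $B=(-1,0)$ only vertically. Bar 1 joins $A$ to $B$. Bar 2 joins $A$ to a support at $(3/2,0)$, and bar 3 joins $B$ to a support at $(-1,1)$. A unit force acts to the right at $A$, and a force $1/4$ acts upward at $B$. This instance is $\tfrac12$-light, and its equilibrium equations are

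$$
f_1-f_2=1,\qquad f_3=\tfrac12(x_1+x_3)-\tfrac14 .
$$

The areas $(\tfrac12,\tfrac12,0)$ are feasible in the plastic problem and have volume $5/4$.

In the elastic problem, $x_1=0$ requires $x_2\ge1$, and hence a volume of at least $3/2$. If $x_1>0$, compatibility gives $x_1+\tfrac23x_2\ge1$, while equilibrium at $B$ gives $x_3\ge x_1-\tfrac12$. The volume is then at least

$$
2x_1-\tfrac12+\tfrac94(1-x_1)^+\ge\tfrac32 .
$$

The areas $(1,0,\tfrac12)$ attain this bound. So $V^*=3/2$, whereas $V^P\le5/4$.

## Appendix

*Proof of Lemma 1.* For each basis of $(R\ {-R})$, the reduced cost of a nonbasic variable is a nonzero linear function of the cost vector. Perturb the cost vector slightly, so that it stays positive, none of these finitely many functions vanishes, and those that were negative stay negative.

For each $q$, the perturbed program has a feasible basis whose reduced costs are all positive. Its optimal solution is therefore unique. The same basis has nonnegative reduced costs before the perturbation, so this solution is also optimal in (2).

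The closed cones of loads for which these bases are feasible cover $\mathbb R^d$, and there are finitely many of them. On each cone, the unique solution is linear in $q$. Hence it is continuous. ∎

*Proof of Lemma 2.* A *roller* is a node that can move only horizontally. Start with one input roller for each variable in $z$, and one fixed node. We build a linkage by repeatedly adding either a roller joined to an earlier node by one nonvertical bar, or a free node joined to earlier nodes by two nonparallel bars. The input displacements and the elongations of these bars then determine all displacements, through an invertible linear map. Let $Pz$ denote the displacements when all elongations are zero. We prescribe $P$ in three steps, placing each device in its own vertical strip.

First, a bar between two rollers copies a displacement. A bar from the fixed node gives the displacement zero.

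Second, let $S$ be a large integer and $\lambda$ a rational. Place rollers with displacements $u_1$ and $u_2$ at the offsets $(-1,0)$ and $(-1,-S)$ from a free node, and join them to it. The free node is displaced by $(u_1,(u_2-u_1)/S)$. A roller joined to it at the offset $(1,\lambda S)$ is displaced by $(1-\lambda)u_1+\lambda u_2$. This provides multiples and averages, and therefore sums. Any rational linear form in $z$ is thus the displacement of a roller, after polynomially many steps. These forms do not depend on $S$, and the free nodes used have vertical displacements $O(1/S)$.

Third, for member $j$ we make a free node $O_j$ with horizontal displacement $a_j(z)$ and upward displacement $-2w_j(z)$. It is the root of a binary tree of depth $\Lambda$. A node at level $i<\Lambda$ is joined to two children at the offsets $3^{-i}(1,\pm1)$. The nodes at level $i$ are given the upward displacement

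$$
\zeta_i=-2(-1)^i(1-i/\Lambda)\,w_j(z).
$$

If a node has horizontal displacement $\xi$, its children are given $\xi\mp(\zeta_{i+1}-\zeta_i)$, so that both bars have zero elongation. Since $\zeta_\Lambda=0$, the leaves are rollers, and the first two steps supply their displacements. The tree is assembled from the leaves to the root. Every tree bar has mean vertical displacement $\pm w_j(z)/\Lambda$.

The external load consists of $p$, applied at the input rollers, and a preload. For each linkage bar, of length $l$, the preload is a pair of opposite forces of magnitude $Hl$ that pull its ends apart. Now shrink the linkage by a factor $\eta$, keeping these loads. This changes neither the bar directions nor $P$. Finally, join each $O_j$ by a horizontal bar of unit length to a fixed node on its left.

The matrix $R$ has full row rank, because the $a_j$ span. The parameters are chosen in the order $S$, $H$, $\eta$. All constants below come from inverses of rational matrices of polynomial size, and from bar lengths before shrinking. They have computable bounds that are at most exponential in the input size, so the parameters need only polynomially many digits.

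Under the virtual displacement $Pz$, the linkage forces and the preload do no work. Unit bar $j$ has elongation $a_j(z)$. Per unit volume, the work done by the weight is as follows:

- $w_j(z)$ for unit bar $j$;
- $\pm w_j(z)/\Lambda$ for a bar in its tree;
- a form with coefficients $O(1/S)$ for every other bar.

A load that does no work under any $Pz$ is balanced by unique linkage forces, which are independent of $\eta$.

(a) Given a load $q$, choose the forces in the unit bars optimally for the form $z\mapsto q^TPz$, and let the linkage carry the remainder. The linkage needs the volume $O(\eta)$. Apply this to the external load, and to the weight per unit volume of each bar, with either sign. Taking $S$ large and then $\eta$ small gives (a).

(b) Let $y_j$ be the sum of the volumes in the tree of $O_j$, each multiplied by its coefficient $\pm1/\Lambda$. Then (6) holds. Virtual work gives (5), where $\rho$ has coefficients $O(C/S)$.

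The forces in the unit bars are at most $MC$ in absolute value, and the total weight is at most $C$. So each linkage force differs from its preload by an amount bounded independently of $H$ and $\eta$. For large $H$, no linkage force vanishes, and every linkage bar is present. The strains of these bars lie in $[-M,1]$, so their elongations are $O(\eta)$. If $z$ is the actual displacement of the input rollers, then $u=Pz+O(\eta)$. This gives (7) for small $\eta$.

(c) Use only the linkage and the unit bars in $B$. Their equilibrium matrix is square and nonsingular. Any choice of bar volumes therefore determines the forces, and from them the new volumes $l\,\varphi(f)$. A fixed point of this continuous map is a feasible design, since any elongations of these bars are compatible.

Put $v=(\mathrm{Id}-|G|)^{-1}\mathbf 1\ge\mathbf 1$ and $\chi=\delta/(2\sum_jv_j)$. Consider nonnegative volumes such that $|x-\bar x|\le\chi v$ on $B$ and the linkage has total volume at most $\chi'$. The forces on $B$ are

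$$
f=\bar f+G(x-\bar x)+O(\chi').
$$

Choose $\chi'\le\delta/2$ so that the last term is at most $\chi$ in every entry. Since $\varphi$ is 1-Lipschitz,

$$
|\varphi(f)-\bar x|\le\chi(|G|v+\mathbf 1)=\chi v .
$$

The linkage forces are bounded independently of $\eta$, so the new linkage volume is at most $\chi'$ for small $\eta$. Brouwer's theorem gives a fixed point, of volume at most $\sum\bar x_j+\delta$.

By Cramer's rule, $G$ and $v$ have exponential bounds that hold for all admissible $B$. Hence $\eta$ can be chosen without knowing $B$. ∎

*Proof of Lemma 3.* The members other than $0$ contribute at most $\gamma KC'=M\tau/4$, in absolute value, to the $z_0$-component of the equilibrium equation. Exact balance therefore requires a compressive force of at most $5M\tau/4$ in member $0$. An area of $2\tau$ is sufficient.

For a design as in Lemma 2(b), equation (5) gives $f_0\le-3M\tau/4+\delta\le-M\tau/2$. So member $0$ is present, with $x_0\le C$. By (7) and (8),

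$$
z_0\le-\frac{M\tau}{2C}+\delta\le-\frac{M\tau}{4C},\qquad|\gamma z_0|\ge\frac{M^2\tau^2}{16KCC'}\ge4M. \qquad ∎
$$
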